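\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Hs}{\mathscr H}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\Reach}{\overline{\rm Reach}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A duality formula for bilinear Schr\"odinger equations\\ with an algebra of controllable phases,\\ with application to rotating molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}

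\begin{document}
\maketitle

\begin{abstract}
In \cite{CP} Chambrion and Pozzoli raised the problem of describing the small-time approximately reachable sets of bilinear Schr\"odinger equations. We describe the approximately reachable sets in every time $T\ge0$, on a closed Riemannian manifold and with unbounded controls, under the following hypothesis: the phases that can be imprinted in small time contain the algebra generated by the control potentials and by the sine, cosine and squared gradient of an angle whose critical set has zero capacity. This algebra need not be dense, and the system need not be controllable. We prove that the best transition probability in times arbitrarily close to $T$ is the value of a convex problem, posed on observables that commute with the potentials and do not increase along the free evolution. The hypothesis holds for a linear molecule driven by three electric fields and coupled, through any bounded potential, to a spin or to further compact degrees of freedom. For an isotropically coupled spin $1/2$ we compute the minimal time between any two states.
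\end{abstract}

\section{Introduction}
\subsection{The model}
Let $(M,g)$ be a closed connected Riemannian manifold, let $k\ge1$, and let $\Hs=L^2(M,\C^k)$, with scalar product antilinear in the first argument. Unit vectors of $\Hs$ are called states. We study the equation
\begin{equation}\label{eq:schro}
i\partial_t\psi=\Big(H_0+\sum_{j=1}^m u_j(t)W_j\Big)\psi,\qquad H_0=-\Delta_g+V,\qquad \psi(0)=\psi_0 .
\end{equation}
Here $W_1,\dots,W_m\in C^\infty(M,\R)$, and $V$ is a bounded measurable function with values in the Hermitian $k\times k$ matrices. The drift $H_0$ is self-adjoint on $H^2$. The scalar case is $k=1$. Larger values of $k$ account for spin and for the simultaneous control of several states.

Each control $u\in L^1([0,t],\R^m)$ defines a unitary operator $\mathcal R^u_t:\psi_0\mapsto\psi(t)$, which depends continuously on $u$ in operator norm. As in \cite{BP} we disregard global phases: a \emph{propagator of duration $t$} is any operator $e^{i\theta}\mathcal R_t^u$ with $\theta\in\R$.

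Our guiding example is a polar linear molecule in three orthogonal electric fields. Its axis is a point $(x,y,z)$ of the sphere $\Sp^2$, and the potentials are $x,y,z$. The rigid rotor $M=\Sp^2$, $k=1$ is the model of \cite{CP}. A molecule usually has other degrees of freedom, on which the fields do not act directly. Then $k>1$, or $M$ only fibres over $\Sp^2$. For instance, $M=\Sp^2\times F$ describes a rotor coupled to a second system, and $M=SO(3)$ describes a symmetric top whose dipole lies along its axis.

\subsection{Approximate controllability in a prescribed time}
\begin{definition}
Let $T\ge0$ and let $\psi_0,\psi_1$ be states. The \emph{optimal transition probability} is
$$p_T(\psi_0,\psi_1)=\lim_{\epsilon\downarrow0}\ \sup\big\{|\langle\psi_1,\mathcal R_t^u\psi_0\rangle|^2:\ t>0,\ |t-T|<\epsilon,\ u\in L^1([0,t],\R^m)\big\}.$$
We write $\psi_1\in\Reach_T(\psi_0)$ if $p_T(\psi_0,\psi_1)=1$. A function $f\in L^\infty(M,\R)$ is a \emph{controllable phase} if, for each $s\in\R$, the operator $e^{isf}$ is a strong limit of propagators whose durations tend to $0$.
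\end{definition}
Up to a global phase, $\Reach_0(\psi_0)$ is the small-time approximately reachable set of \cite{CP}. By Duhamel's formula, the controllable phases do not depend on $V$ or $k$. The $W_j$ are among them. Further ones come from the strong limit
\begin{equation}\label{eq:CP}
\lim_{\delta\downarrow0}e^{-i\delta^{-1/2}f}e^{-i\delta H_0}e^{i\delta^{-1/2}f}=e^{-i|\nabla f|^2},\qquad f\in C^\infty(M,\R),
\end{equation}
found on tori by Duca and Nersesyan \cite{DN} and proved on closed manifolds in \cite[Theorem 2]{CP}. This suggests the following terminology. Smooth functions $w_j$ on a closed manifold $B$ are \emph{saturating} if $L^2(B,\R)$ is the only closed convex cone that contains the constants and the $\pm w_j$, and that contains $|\nabla f|^2$ whenever it contains a smooth $f$ together with $-f$.

When every phase is controllable and $k=1$, every state is approximately reachable in small time. Beauchard and Pozzoli \cite{BP} proved this on tori, and Parada \cite{Parada} extended it to closed manifolds using \cite{KMP}. Buffe, Duca and Parada \cite{BDP} constructed finite saturating families on all closed manifolds.

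Much less is known when the system is not small-time controllable. Obstructions for the PDE are given in \cite{BCT,BBS}. In finite dimension, minimal times are known for some spin systems \cite{KBG}, lower bounds follow from symmetries of the control Hamiltonians \cite{WB}, and upper bounds on transition probabilities follow from convex relaxations \cite{ZKPM,NB}. We do not know of an earlier formula for $p_T$, or description of $\Reach_T$, for \eqref{eq:schro} in this regime.

\subsection{Main results}
For a bounded self-adjoint operator $S$, we understand $i[H_0,S]$ as the quadratic form $\xi\mapsto-2\,{\rm Im}\langle H_0\xi,S\xi\rangle$ on $H^2$. We write $\Pi_\xi=\langle\xi,\cdot\rangle\xi$.
\begin{definition}
A \emph{monotone observable} on $[0,T]$ is a family $S(t)$ of bounded self-adjoint operators, defined and $C^1$ in norm on a neighbourhood of $[0,T]$, such that
$$[S(t),W_j]=0\quad(j=1,\dots,m),\qquad \dot S(t)+i[H_0,S(t)]\le0 .$$
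\end{definition}
These conditions are convex and do not involve the control. They imply
\begin{equation}\label{eq:easy}
\langle\psi(t),S(t)\psi(t)\rangle\le\langle\psi_0,S(0)\psi_0\rangle\qquad(t\ge0)
\end{equation}
along every solution of \eqref{eq:schro}. For $\psi_0\in H^2$ and piecewise constant $u$ this follows by differentiation, and in general by density. We prove that there is no other obstruction, under the following hypothesis.

\medskip
\noindent\textbf{(H)} There is a smooth map $\varphi:M\to\R/2\pi\Z$ such that:
\begin{itemize}
\item[(H1)] every real polynomial in $W_1,\dots,W_m,\cos\varphi,\sin\varphi,|\nabla\varphi|^2$ is a controllable phase;
\item[(H2)] the critical set of $\varphi$ has zero capacity, that is, $C_c^\infty(\{\nabla\varphi\ne0\})$ is dense in $H^1(M)$.
\end{itemize}
Condition (H2) holds if the critical set is a finite union of closed submanifolds of codimension at least $2$. No density is required in (H1).

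\begin{theorem}\label{thm:main}
Assume {\rm(H)}. For every $T\ge0$ and all states $\psi_0,\psi_1$,
$$p_T(\psi_0,\psi_1)=\inf\big\{\langle\psi_0,S(0)\psi_0\rangle:\ S\text{ is a monotone observable on }[0,T],\ S(T)\ge\Pi_{\psi_1}\big\}.$$
\end{theorem}

\begin{corollary}\label{cor:reach}
Assume {\rm(H)}. Let $\mathcal Q$ be the cone of bounded self-adjoint operators $S$ that commute with all $W_j$ and for which $i[-\Delta_g,S]$ is bounded above.
\begin{itemize}
\item[\rm(a)] $\psi_1\in\Reach_T(\psi_0)$ if and only if $\langle\psi_1,S(T)\psi_1\rangle\le\langle\psi_0,S(0)\psi_0\rangle$ for every monotone observable on $[0,T]$.
\item[\rm(b)] $\psi_1\in\Reach_0(\psi_0)$ if and only if $\langle\psi_1,S\psi_1\rangle\le\langle\psi_0,S\psi_0\rangle$ for every $S\in\mathcal Q$.
\item[\rm(c)] Every state is approximately reachable in small time from every state if and only if $\mathcal Q=\R\,{\rm Id}$.
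\end{itemize}
\end{corollary}

Some hypothesis like (H1) is necessary. Take the flat torus $\mathbb T^2$ with $V=0$ and potentials $\cos x,\sin x,\cos y,\sin y$. Product states remain product states. Yet no operator commuting with the potentials distinguishes a constant $\psi_0$ from $e^{i\cos x\cos y}\psi_0$, so (b) fails.

The next result provides systems that satisfy (H).
\begin{theorem}\label{thm:H}
Hypothesis {\rm(H)} holds, for all $k$ and $V$, in each of the following cases.
\begin{itemize}
\item[\rm(a)] There is a Riemannian submersion $\pi:M\to B$ onto a manifold of positive dimension, and $W_j=w_j\circ\pi$ for a saturating family $(w_j)$ on $B$. The family $x,y,z$ on $B=\Sp^2$ is saturating.
\item[\rm(b)] $M=\Sp^2$ and the potentials are $z,z^2$.
\end{itemize}
\end{theorem}
Case (a) contains the molecular models above, with no restriction on the fibres. Case (b) describes dipole and polarizability couplings along a single axis, taken as independent inputs. For $\pi={\rm id}$ and $k=1$ we recover small-time controllability under saturation (Section \ref{sec:examples}). In the three systems below the criterion can be evaluated explicitly, although either saturation on $M$ fails or a spin is present.

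\begin{corollary}\label{cor:examples}\leavevmode
\begin{itemize}
\item[\rm(a)] Let $M=\Sp^2$, $k=2$, with potentials $x,y,z$ and $V=\kappa(x\sigma_1+y\sigma_2+z\sigma_3)$, where $\kappa>0$ and the $\sigma_j$ are the Pauli matrices. Set $b_\psi=(\langle\psi,\sigma_j\psi\rangle)_{j=1}^3$ and $\hat b_\psi=(b_\psi,\sqrt{1-|b_\psi|^2})\in\Sp^3$. Then
$$\psi_1\in\Reach_T(\psi_0)\iff 2\kappa T\ge\dist_{\Sp^3}(\hat b_{\psi_0},\hat b_{\psi_1}).$$
In particular, the minimal time for approximate controllability is $\pi/(2\kappa)$.
\item[\rm(b)] Let $M=\Sp^2$, $k=1$, with potentials $z,z^2$ and any bounded $V$. Write $\psi=\sum_{\nu\in\Z}\psi^\nu(\beta)e^{i\nu\alpha}$ in spherical coordinates, with $z=\cos\beta$. Then $\psi_1\in\Reach_0(\psi_0)$ if and only if $\langle\psi_1^\nu,\psi_1^{\nu'}\rangle=\langle\psi_0^\nu,\psi_0^{\nu'}\rangle$ in $L^2(\sin\beta\,d\beta)$ whenever $|\nu|=|\nu'|$.
\item[\rm(c)] Let $M=\mathbb T^3$, $k=1$, and $g=dx^2+dy^2+(dz-a\,dy)^2$ with $a=\cos x+\cos(2x+z)$. The potentials $\cos x,\sin x,\cos(x+y),\sin(x+y)$ are not saturating on $M$. Nevertheless the system is small-time approximately controllable for every bounded $V$.
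\end{itemize}
\end{corollary}

The convex structure behind Theorem \ref{thm:main} comes from quantum query complexity. Barnum, Saks and Szegedy \cite{BSS} described algorithms by linear constraints on reduced density matrices. Yolcu \cite{Yolcu}, in a companion to \cite{BY}, applied this to time-optimal control. His model is finite-dimensional and in discrete time, and it grants arbitrary unitaries on a subsystem and on an auxiliary register of unlimited size. Equation \eqref{eq:schro} grants neither. Our main task is to build both from finitely many classical fields, without losing time.

\subsection{Structure of the paper}
Section \ref{sec:algebra} shows that the unit ball of a noncommutative von Neumann algebra is weakly reachable in small time. Section \ref{sec:families} shows that one wave function can simulate a whole family of them at full speed. Theorem \ref{thm:main} and Corollary \ref{cor:reach} are proved in Section \ref{sec:proof}. Hypothesis (H) is in force in these three sections. Section \ref{sec:examples} proves Theorem \ref{thm:H} and Corollary \ref{cor:examples}. The Appendix deduces that, under (H), quantized fields do no better than classical ones.

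\section{Small-time control of an operator algebra}\label{sec:algebra}
Let $\U_T$ be the set of weak operator limits of sequences of propagators whose durations tend to $T$. The unit ball of bounded operators on $\Hs$ is weakly compact and metrizable. Hence $\{(T,w):w\in\U_T\}$ is closed. Multiplication is separately weakly continuous, so
\begin{equation}\label{eq:U}
\U_T\,\U_{T'}\subset\U_{T+T'},\qquad p_T(\psi_0,\psi_1)=\max_{w\in\U_T}|\langle\psi_1,w\psi_0\rangle|^2 ,
\end{equation}
and $p_T$ is upper semicontinuous in $T$. Weak convergence of unitaries to a unitary is strong. Thus $f$ is a controllable phase exactly when $e^{isf}\in\U_0$ for all $s$.

Let $\A$ be the algebra of polynomials in (H1), and let $\mathcal D$ be the set of bounded real Borel functions of its generators. Each $f\in\mathcal D$ is an almost everywhere limit of elements of $\A$, so it is a controllable phase. The Trotter product formula gives
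\begin{equation}\label{eq:trotter}
e^{-it(H_0+f)}\in\U_t\qquad(f\in\mathcal D,\ t\ge0).
\end{equation}
Set
$$\Gamma=|\nabla\varphi|^2,\qquad\Omega=\{\Gamma>0\},\qquad P=-i\,(2\nabla\varphi\cdot\nabla+\Delta_g\varphi).$$
We abbreviate $C_c^\infty(\Omega,\C^k)$ to $C_c^\infty(\Omega)$. By (H2), $\Omega$ has full measure. The group $e^{-isP}$ is the unitary transport along the flow of $2\nabla\varphi$, and it preserves $C_c^\infty(\Omega)$. For $\nu\in\Z$,
\begin{equation}\label{eq:conj}
H_0e^{i\nu\varphi}=e^{i\nu\varphi}(H_0+\nu P+\nu^2\Gamma),\qquad Pe^{i\nu\varphi}=e^{i\nu\varphi}(P+2\nu\Gamma).
\end{equation}
Let $\N$ be the von Neumann algebra generated by $\A$ and the operators $e^{isP}$, and let $\N'$ be its commutant.

\begin{lemma}\label{lem:osc}
Let $r\in\mathbb N$, and let $\xi,\eta$ range over a bounded subset of $C_c^\infty(\Omega)$ (a common compact support, and bounds on all derivatives). Then
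$$|\langle\xi,Se^{i\nu\varphi}\eta\rangle|\le C|\nu|^{-r}\|S\|\qquad(S\in\N',\ \nu\in\Z\setminus\{0\}).$$
In particular $e^{i\nu\varphi}\to0$ weakly as $|\nu|\to\infty$.
\end{lemma}
\begin{proof}
Put $\eta'=\eta/(2\Gamma)$. Since $S$ commutes with $P$, \eqref{eq:conj} gives
$$\nu\langle\xi,Se^{i\nu\varphi}\eta\rangle=\langle P\xi,Se^{i\nu\varphi}\eta'\rangle-\langle\xi,Se^{i\nu\varphi}P\eta'\rangle .$$
Iterate this identity $r$ times.
\end{proof}

\begin{proposition}\label{prop:ball}
Every $c\in\N$ with $\|c\|\le1$ belongs to $\U_0$.
\end{proposition}
\begin{proof}
We use the waves $e^{\pm iN\varphi}$ as the two arms of an interferometer. For $N\in\mathbb N$ define
$$E_N:\Hs\oplus\Hs\to\Hs,\qquad E_N(\xi_+,\xi_-)=e^{iN\varphi}\xi_++e^{-iN\varphi}\xi_- ,$$
so that $\|E_N\|\le\sqrt2$. Call a unitary $G$ on $\Hs\oplus\Hs$ \emph{realizable} if there are $t_N\to0$ and $U_N\in\U_{t_N}$ such that $U_NE_N-E_NG\to0$ strongly. Products of realizable operators are realizable. If $G$ is realizable, then
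$$e^{-iN\varphi}U_Ne^{-iN\varphi}\xi=G_{+-}\xi+e^{-2iN\varphi}G_{--}\xi+o(1)\rightharpoonup G_{+-}\xi .$$
Since $e^{-iN\varphi}\in\U_0$, this shows that
\begin{equation}\label{eq:corner}
G_{+-}\in\U_0 .
\end{equation}

\emph{Step 1: three realizable families.} First, $\diag(e^{if},e^{if})$ is realizable for $f\in\A$, with $U_N=e^{if}$.

Second, let $K_N=N^{-1}(H_0-N^2\Gamma)$. By \eqref{eq:conj}, for smooth $\xi$,
$$K_NE_N\xi=E_N(P\xi_+,-P\xi_-)+O(N^{-1}).$$
By Duhamel's formula and \eqref{eq:trotter}, the operators $e^{-isK_N}\in\U_{s/N}$ realize $\diag(e^{-isP},e^{isP})$ for $s\ge0$. This is a two-wave version of the construction of gradient flows in \cite{BP}.

Third, for a bounded operator $b$ write $B(b)=\left(\begin{smallmatrix}0&b\\b^*&0\end{smallmatrix}\right)$. We realize $e^{-iB(b)}$ for $b\in\A+i\A$ by Bragg diffraction, the standard beam splitter of atom optics. Put
\begin{align*}
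K_N'&=N^{-3/2}(H_0-N^2\Gamma)+be^{2iN\varphi}+\bar be^{-2iN\varphi},\\
\widetilde E_N\xi&=E_N\xi-\frac{be^{3iN\varphi}\xi_++\bar be^{-3iN\varphi}\xi_-}{8N^{1/2}\Gamma},\qquad\xi_\pm\in C_c^\infty(\Omega).
\end{align*}
By \eqref{eq:trotter}, $e^{-iK_N'}\in\U_{N^{-3/2}}$. By \eqref{eq:conj}, uniformly on bounded subsets of $C_c^\infty(\Omega)$,
\begin{align*}
K_N'E_N\xi&=E_NB(b)\xi+be^{3iN\varphi}\xi_++\bar be^{-3iN\varphi}\xi_-+O(N^{-1/2}),\\
K_N'e^{\pm3iN\varphi}\eta&=8N^{1/2}\Gamma e^{\pm3iN\varphi}\eta+O(1).
\end{align*}
Hence $K_N'\widetilde E_N\xi=\widetilde E_NB(b)\xi+O(N^{-1/2})$. Duhamel's formula along the curve $e^{-isB(b)}\xi$, $0\le s\le1$, gives
$$e^{-iK_N'}E_N\xi=E_Ne^{-iB(b)}\xi+O(N^{-1/2}).$$
By density, $e^{-iB(b)}$ is realizable.

\emph{Step 2: products.} Constant values of $b$ generate all of $SU(2)$. Conjugating by elements of $SU(2)$, we realize $\diag(e^{-isP},e^{isP})$ for all real $s$, and $\diag(e^{if},e^{-if})$ for $f\in\A$. We therefore realize $\diag(e^{if},1)$ as well.

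Let $\mathcal G$ be the group generated by the $e^{if}$, $f\in\A$, and the $e^{isP}$. Each $v\in\mathcal G$ can be written $v=v_0e^{-isP}$, where $v_0$ is a product of operators $e^{-irP}e^{if}e^{irP}$. By the above, $G=\diag(v_0e^{-isP/2},e^{isP/2})$ and $G^{-1}$ are realizable. So is
$$Ge^{-iB(\lambda)}G^{-1}=e^{-iB(\lambda v)}\qquad(\lambda\in\C).$$

\emph{Step 3: limits.} The strong closure of the realizable operators in the unitary group is a semigroup, and \eqref{eq:corner} holds on it. By the Lie product formula it contains $e^{-iB(b)}$ for all $b$ in the linear span of $\mathcal G$. This span is a $*$-algebra that generates $\N$. By Kaplansky's density theorem \cite[Theorem II.4.8]{Tak}, each $b\in\N$ is a strong-$*$ limit of a bounded net from the span. So the closure contains $e^{-iB(b)}$ for all $b\in\N$, and \eqref{eq:corner} gives
$$-ib\,\frac{\sin|b|}{|b|}\in\U_0,\qquad |b|=(b^*b)^{1/2}.$$
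For $b=ic\,\frac{\arcsin|c|}{|c|}$ we have $|b|=\arcsin|c|$, and this operator equals $c$.
\end{proof}

\section{Control of families of states}\label{sec:families}
Fix states $\psi_0,\psi_1$ and write $p_T=p_T(\psi_0,\psi_1)$. A \emph{family} is an element $\xi=(\xi_l)_{l\ge1}$ of $\ell^2(\Hs)$. Single vectors and finite families are extended by zeros, and operators on $\Hs$ act componentwise. The density matrix of $\xi$ is $\rho_\xi=\sum_l\Pi_{\xi_l}$. Define
$$\mathcal X_T=\Big\{(c_lw\psi_0)_{l\ge1}:\ w\in\U_T,\ c_l\in\N,\ \sum_lc_l^*c_l\le1\Big\},\qquad d_T(\xi)=\dist(\xi,\mathcal X_T).$$

For self-adjoint trace class operators, write $\rho\preceq\rho'$ if $\Tr(S\rho)\le\Tr(S\rho')$ for all $S\ge0$ in $\N'$. Normal Hermitian functionals on $\N'$ have a Jordan decomposition, and positive normal functionals are given by density matrices \cite[Theorems 7.4.7 and 7.1.12]{KR}. Thus for each self-adjoint trace class $\rho$ there is a trace class $r\ge0$ with
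\begin{equation}\label{eq:jordan}
\rho\preceq r,\qquad\Tr r=\sup\{\Tr(S\rho):S\in\N',\ 0\le S\le1\}.
\end{equation}
Part (a) of the next lemma is a one-sided form of the equivalence of purifications \cite{Uhl}.

\begin{lemma}\label{lem:d}\leavevmode
\begin{itemize}
\item[\rm(a)] If $\Tr S(\rho_\eta-\rho_\xi)\le\epsilon$ for all $S\in\N'$ with $0\le S\le1$, then $d_T(\eta)\le d_T(\xi)+\sqrt\epsilon$.
\item[\rm(b)] If $\psi$ is a single vector and $w\in\U_t$, then $d_{T+t}(w\psi)\le d_T(\psi)$.
\item[\rm(c)] $\langle\psi_1,\rho_\xi\psi_1\rangle^{1/2}\le p_T^{1/2}+d_T(\xi)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:jordan} there is a family $\zeta$ with $\|\zeta\|^2\le\epsilon$ and $\rho_\eta\preceq\rho_\xi+\rho_\zeta$. Hence $\|S\eta\|^2\le\|S\xi\|^2+\|S\zeta\|^2$ for all $S\in\N'$. Extend the map $(S\xi,S\zeta)\mapsto S\eta$ by continuity, and by zero on the orthogonal complement of its domain. We obtain a contraction $(c,c'):\ell^2(\Hs)\oplus\ell^2(\Hs)\to\ell^2(\Hs)$ that intertwines the actions of $\N'$. The matrix entries of $c$ lie in $\N''=\N$, so $c\mathcal X_T\subset\mathcal X_T$ and $d_T(c\xi)\le d_T(\xi)$. Finally $\|\eta-c\xi\|=\|c'\zeta\|\le\sqrt\epsilon$.

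(b) By Proposition \ref{prop:ball}, the first component of an element of $\mathcal X_T$ lies in $\U_T\psi_0$. So $d_T(\psi)=\dist(\psi,\U_T\psi_0)$, and \eqref{eq:U} applies.

(c) Let $\xi=(c_lw\psi_0)\in\mathcal X_T$ and let $(a_l)$ be a unit vector of $\ell^2$. Then $\sum a_lc_l$ is a contraction in $\N$, so $|\sum a_l\langle\psi_1,\xi_l\rangle|\le p_T^{1/2}$ by Proposition \ref{prop:ball} and \eqref{eq:U}. This proves (c) on $\mathcal X_T$. The general case follows because the left side of (c) is $1$-Lipschitz in $\xi$.
\end{proof}

The central step is to extend (b) from single vectors to families, with no extra time.
\begin{proposition}\label{prop:family}
For every family $\xi^0$ and all $T\ge0$, $\tau>0$, we have $d_{T+\tau}(e^{-i\tau H_0}\xi^0)\le d_T(\xi^0)$.
\end{proposition}
We first move the free trajectory away from the critical set of $\varphi$.

\begin{lemma}\label{lem:away}
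Let $\xi^0\in\Hs^n$ and $\tau,\epsilon>0$. There are $f\in\mathcal D$ and a smooth curve $\xi(t)$ in a finite-dimensional subspace of $C_c^\infty(\Omega)^n$ such that, with $H=H_0+f$,
$$\|\xi(0)-\xi^0\|+\|\xi(\tau)-e^{-i\tau H_0}\xi^0\|+\int_0^\tau\|\dot\xi+iH\xi\|\,dt\le\epsilon .$$
\end{lemma}
\begin{proof}
Replacing $k$ by $kn$, we may assume $n=1$. For $\lambda>0$ let $H_\lambda$ be the form sum $H_0+\lambda\Gamma^{-4}$, with form domain $\{\psi\in H^1:\Gamma^{-2}\psi\in L^2\}$. This domain is dense in $H^1$ by (H2). As $\lambda\downarrow0$ the forms decrease to a form whose closure is that of $H_0$. By \cite[Theorem VIII.3.11]{Kato}, $H_\lambda\to H_0$ in the strong resolvent sense, and so $e^{-i\tau H_\lambda}\xi^0\to e^{-i\tau H_0}\xi^0$. Fix a small $\lambda$.

We claim that each eigenfunction $\psi$ of $H_\lambda$ is a limit of elements of $C_c^\infty(\Omega)$ in graph norm. Elliptic regularity gives $\psi\in H^2_{\rm loc}(\Omega)$. Testing the eigenvalue equation with $\theta^2\psi$, for a real cutoff $\theta$ compactly supported in $\Omega$, gives
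$$\int\theta^2|\nabla\psi|^2\le C\int(\theta^2+|\nabla\theta|^2)|\psi|^2 .$$
Choose a smooth $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Choose $\tilde\chi\ge0$ in $C_c^\infty((0,3))$ equal to $1$ on $[1,2]$. For $\delta\le1$ put $\chi_\delta=\chi(\Gamma/\delta)$ and $\theta=\delta^{-1}\tilde\chi(\Gamma/\delta)$. Then
$$|\nabla\chi_\delta|\le C\theta,\qquad|\Delta_g\chi_\delta|+\theta+|\nabla\theta|\le C\,\Gamma^{-2}\mathbf 1_{\{\Gamma\le3\delta\}} .$$
It follows that $\|[\Delta_g,\chi_\delta]\psi\|^2\le C\int_{\{\Gamma\le3\delta\}}\Gamma^{-4}|\psi|^2\to0$. So $\chi_\delta\psi\to\psi$ in graph norm, and mollifying $\chi_\delta\psi$ proves the claim.

Since $H_\lambda$ has compact resolvent, $\xi^0$ is close to a finite sum $\sum e_j$ of eigenfunctions, with eigenvalues $\mu_j$. Take $\tilde e_j\in C_c^\infty(\Omega)$ close to $e_j$ in graph norm. Set $\xi(t)=\sum e^{-i\mu_jt}\tilde e_j$ and $f=\min(\lambda\Gamma^{-4},R)$, with $R$ so large that $f=\lambda\Gamma^{-4}$ on the supports of the $\tilde e_j$.
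\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:family}]
By density we may assume that $\xi^0$ has finitely many components, say $n$. Take $\xi(t)$ and $H$ from Lemma \ref{lem:away}. Constants below may depend on these data, but not on $N$, $t$ or $s$. We store a family in a single vector by giving each component its own frequency:
$$F_N\eta=\sum_{l=1}^ne^{ilN\varphi}\eta_l,\qquad\|F_N\|\le\sqrt n .$$
For $S\in\N'$,
$$\Tr S(\rho_{F_N\eta}-\rho_\eta)=\sum_{l\ne l'}\langle\eta_l,Se^{i(l'-l)N\varphi}\eta_{l'}\rangle .$$
Lemma \ref{lem:osc} with $r=8$ and Lemma \ref{lem:d}(a) therefore give
\begin{equation}\label{eq:code}
|d_{T'}(F_N\eta)-d_{T'}(\eta)|\le CN^{-4},
\end{equation}
uniformly for $T'\ge0$ and for $\eta$ in a bounded subset of $C_c^\infty(\Omega)^n$.

By \eqref{eq:conj}, $HF_N=F_N(H+L)$ with $L=\diag(lNP+l^2N^2\Gamma)_{l\le n}$. Let $h=\tau N^{-3}$. For $0\le t\le\tau-h$ and $0\le s\le h$, put
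$$\eta(s)=e^{-isL}\xi(t+s).$$
The diagonal entries of $e^{-isL}$ have the form $e^{-i(aP+b\Gamma)}$ with $|a|+|b|\le C/N$. They are unitaries of $\N$. By the method of characteristics, for $\zeta\in C_c^\infty(\Omega)$ the function $e^{-i(aP+b\Gamma)}\zeta$ is jointly smooth in $(a,b)$ and the space variable. For bounded $(a,b)$ its support stays in a fixed compact subset of $\Omega$. Thus $\eta(s)$ stays in a bounded subset of $C_c^\infty(\Omega)^n$, and
$$\|\eta(s)-\xi(t+s)\|_{H^2}+\|(e^{-isL}-1)\dot\xi(t+s)\|\le C/N .$$
We also have
$$(\partial_s+iH)F_N\eta(s)=F_N\big(e^{-isL}\dot\xi(t+s)+iH\eta(s)\big).$$
Duhamel's formula then gives
$$\|F_N\eta(h)-e^{-ihH}F_N\xi(t)\|\le\epsilon_t:=\sqrt n\int_t^{t+h}\|\dot\xi+iH\xi\|\,dt'+Ch/N .$$
Since $e^{-ihH}\in\U_h$, Lemma \ref{lem:d} and \eqref{eq:code} yield
\begin{align*}
d_{T+t+h}(\xi(t+h))&=d_{T+t+h}(\eta(h))\le d_{T+t+h}(F_N\eta(h))+CN^{-4}\\
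&\le d_{T+t}(F_N\xi(t))+\epsilon_t+CN^{-4}\le d_{T+t}(\xi(t))+\epsilon_t+2CN^{-4}.
\end{align*}
Summing over the $N^3$ steps, we get $d_{T+\tau}(\xi(\tau))\le d_T(\xi(0))+\sqrt n\,\epsilon+C/N$. Let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We compare \eqref{eq:schro} with a linear system for density matrices. Let $X$ be the real Banach space of self-adjoint trace class operators, with norm $\|\cdot\|_1$. The formula $\gamma_t\varrho=e^{-itH_0}\varrho\,e^{itH_0}$ defines a strongly continuous group of isometries of $X$. Consider the seminorm
$$|\varrho|_W=\sup\{\Tr(S\varrho):\ S=S^*,\ \|S\|\le1,\ [S,W_j]=0\text{ for all }j\}\le\|\varrho\|_1 .$$
It vanishes on all commutators $i[W_j,\varrho]$.

Fix $\tau>0$ and let $Y=X\times C([0,\tau],X)$. For $v=(\varrho,e)\in Y$ set
$$\rho^v(t)=\gamma_t\varrho+\int_0^t\gamma_{t-s}e(s)\,ds,\qquad|v|_Y=\|\varrho\|_1+\int_0^\tau|e(s)|_W\,ds .$$
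Thus $\rho^v$ is the mild solution of $\dot\rho=-i[H_0,\rho]+e$, and source terms of the form $i[W_j,\cdot\,]$ cost nothing. Let $Y_+$ be the convex cone of those $v$ for which $\rho^v\ge0$ on $[0,\tau]$. Put $v_0=(\Pi_{\psi_0},0)$ and $J(v)=\langle\psi_1,\rho^v(\tau)\psi_1\rangle$.

\begin{proposition}\label{prop:relax}
For all $v\in Y_+$ we have $J(v)^{1/2}\le p_\tau^{1/2}+|v-v_0|_Y^{1/2}$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:d}(a), $d_t(\xi)$ depends only on $\rho_\xi$. We write it as $d_t(\rho_\xi)$. It is nondecreasing for $\preceq$.

Let $h=\tau/n$ and $\rho_j=\rho^v(jh)$. Elements of $\N'$ commute with the $W_j$. So \eqref{eq:jordan} provides $r_1,\dots,r_n\ge0$ with
$$\rho_j\preceq\gamma_h\rho_{j-1}+r_j,\qquad\Tr r_j\le|\rho_j-\gamma_h\rho_{j-1}|_W .$$
As $s\to0$, $\gamma_s$ tends to the identity uniformly on the compact set $e([0,\tau])$. Hence
$$\sum_j\Tr r_j\le\int_0^\tau|e(s)|_W\,ds+o(1)\qquad(n\to\infty).$$
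We supply all these deficits at time $0$, in the spirit of the catalyst of \cite{BY,Yolcu}. Define
$$\tilde\rho_j=\rho_j+\sum_{l>j}\gamma_{(j-l)h}r_l\ge0 .$$
Then $\tilde\rho_{j+1}\preceq\gamma_h\tilde\rho_j$. By Proposition \ref{prop:family},
$$d_{(j+1)h}(\tilde\rho_{j+1})\le d_{(j+1)h}(\gamma_h\tilde\rho_j)\le d_{jh}(\tilde\rho_j).$$
Since $d_0(\Pi_{\psi_0})=0$, Lemma \ref{lem:d}(a) gives
$$d_\tau(\rho^v(\tau))\le d_0(\tilde\rho_0)\le\|\tilde\rho_0-\Pi_{\psi_0}\|_1^{1/2}\le\big(|v-v_0|_Y+o(1)\big)^{1/2}.$$
Let $n\to\infty$ and apply Lemma \ref{lem:d}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:easy} and the continuity of $S$, $p_T$ is at most the infimum. For the converse, fix $\epsilon,\delta>0$ and set
$$\tau=T+2\delta,\qquad a=(1+\epsilon)p_\tau,\qquad K=1+1/\epsilon .$$
Proposition \ref{prop:relax} gives $J(v)\le a+K|v-v_0|_Y$ on $Y_+$. The graph of $J$ over $Y_+$ is convex. It is disjoint from the strict epigraph of $v\mapsto a+K|v-v_0|_Y$, which is convex and open for the seminorm topology. Separating these sets, we obtain a linear functional $\Lambda$ on $Y$ with
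$$|\Lambda(v)|\le K|v|_Y\quad(v\in Y),\qquad J(v)\le a+\Lambda(v-v_0)\quad(v\in Y_+).$$
Taking $v=0$, and then scaling $v$, we get
\begin{equation}\label{eq:HB}
\Lambda(v_0)\le a,\qquad J\le\Lambda\ \text{ on }Y_+ .
\end{equation}

Choose $\theta\ge0$ in $C_c^\infty((0,2\delta))$ with integral $1$. For $t$ in a neighbourhood of $[0,T]$, the function $\theta_t=\theta(\cdot-t)$ is supported in $(0,\tau)$. The dual of $X$ is the space of bounded self-adjoint operators, so we can define $S(t)$ by
$$\Tr(S(t)\varrho)=\Lambda(0,\theta_t\varrho)\qquad(\varrho\in X).$$
This family is smooth in norm, and $\Tr(\dot S(t)\varrho)=-\Lambda(0,\theta_t'\varrho)$. It commutes with the $W_j$ because $|i[W_j,\varrho]|_W=0$. We now test \eqref{eq:HB} with three elements of $Y_+$. Put
$$\omega=\max_{j=0,1}\ \sup_{|s|\le2\delta}\|\gamma_s\Pi_{\psi_j}-\Pi_{\psi_j}\|_1 .$$

First let $\xi\in H^2$ and $v=(0,\ \theta_t'\Pi_\xi+\theta_t\,i[H_0,\Pi_\xi])$. Then $\rho^v=\theta_t\Pi_\xi$, so $v\in Y_+$ and $J(v)=0$. Hence
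$$0\le\Lambda(v)=-\langle\xi,(\dot S(t)+i[H_0,S(t)])\xi\rangle .$$
So $S$ is a monotone observable.

Next let $v=(\Pi_{\psi_0},\ s\mapsto-\theta(s)\gamma_s\Pi_{\psi_0})$. Then $\rho^v(t)=(1-\int_0^t\theta)\gamma_t\Pi_{\psi_0}\ge0$ and $J(v)=0$. Hence
$$\langle\psi_0,S(0)\psi_0\rangle\le\Lambda(v_0-v)+K\omega\le a+K\omega .$$

Finally let $\xi$ be a state and $v=(0,\theta_T\Pi_\xi)\in Y_+$. Then
$$\langle\xi,S(T)\xi\rangle\ge J(v)=\int\theta_T(s)\langle\xi,(\gamma_{s-\tau}\Pi_{\psi_1})\xi\rangle\,ds\ge\langle\xi,\Pi_{\psi_1}\xi\rangle-\omega .$$

Thus $S+\omega\,{\rm Id}$ is admissible in the infimum, which is therefore at most $(1+\epsilon)p_{T+2\delta}+(K+1)\omega$. As $\delta\to0$ we have $\omega\to0$ and $\limsup p_{T+2\delta}\le p_T$. Letting $\epsilon\to0$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reach}]
(a) Necessity follows from \eqref{eq:easy}. Conversely, if the condition holds, every $S$ in the infimum of Theorem \ref{thm:main} satisfies $\langle\psi_0,S(0)\psi_0\rangle\ge\langle\psi_1,S(T)\psi_1\rangle\ge1$. So $p_T=1$.

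(b) Since $V$ is bounded, each value of a monotone observable lies in $\mathcal Q$. Conversely, if $S\in\mathcal Q$, then $S-Ct\,{\rm Id}$ is monotone for large $C$. Apply (a) with $T=0$.

(c) This follows from (b), because only multiples of the identity have the same expectation in all states.
\end{proof}

\section{Examples: submersions and rotating molecules}\label{sec:examples}
\begin{proof}[Proof of Theorem \ref{thm:H}]
In case (b) put $B=\Sp^2$ and $\pi={\rm id}$. Let
$$\mathcal C=\{f\in L^2(B,\R):\ e^{-isf\circ\pi}\in\U_0\text{ for all }s\ge0\}.$$
This is a closed convex cone containing the constants and the $\pm w_j$. We have $|\nabla(f\circ\pi)|^2=|\nabla f|^2\circ\pi$. So by \eqref{eq:CP}, $|\nabla f|^2\in\mathcal C$ whenever $f$ is smooth and $\pm f\in\mathcal C$.

If $(w_j)$ is saturating, it follows that $f\circ\pi$ is a controllable phase for every smooth $f$. Take $\varphi=\varphi_B\circ\pi$. Here $\varphi_B$ is a Morse function reduced modulo $2\pi$ if $\dim B\ge2$, and a diffeomorphism onto $\R/2\pi\Z$ if $\dim B=1$. Then (H1) holds. The critical set of $\varphi$ is empty or a finite union of fibres of codimension at least $2$, so (H2) holds.

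Now let $B=\Sp^2$, and let $\mathcal C$ be any closed convex cone that contains the constants and obeys the squared gradient rule. Let $\zeta$ be a linear form of norm one, so that $|\nabla\zeta|^2=1-\zeta^2$. Suppose that $\pm\zeta,\pm\zeta^2\in\mathcal C$. As $c\to+\infty$,
$$c^{-1}|\nabla(\zeta^n\pm c\zeta)|^2-c|\nabla\zeta|^2\longrightarrow\pm2n\,\zeta^{n-1}(1-\zeta^2).$$
By induction, all polynomials in $\zeta$ lie in $\mathcal C$, and hence so do all continuous functions of $\zeta$. With $\zeta=\varphi=z$ this proves (b).

It remains to see that $x,y,z$ is saturating. The density computation goes back to \cite[Lemma 7]{CP}, and we only need to account for signs (see also \cite[Lemma 3.1]{Parada}). If $\mathcal C$ contains all linear forms, complete $\zeta$ to an orthonormal triple $\zeta,\zeta',\zeta''$. Then
$$-\zeta^2=|\nabla\zeta|^2-1\in\mathcal C,\qquad\zeta^2=|\nabla\zeta'|^2+|\nabla\zeta''|^2-1\in\mathcal C .$$
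So $\mathcal C$ contains the span of all powers of linear forms, which is dense.
\end{proof}

The following lemma is used to compute $\mathcal Q$.
\begin{lemma}\label{lem:commute}
Every $S\in\mathcal Q$ commutes with all controllable phases. It also commutes with the group $e^{isP}$ associated with any $\varphi$ satisfying {\rm(H1)}.
\end{lemma}
\begin{proof}
Let $f$ be a controllable phase. Applying \eqref{eq:easy} to $S-Ct\,{\rm Id}$ gives $e^{-isf}Se^{isf}\le S$ for all real $s$. Using both $s$ and $-s$ gives equality. In particular $S$ commutes with $e^{i\varphi}$ and $\Gamma$.

Now test $i[H_0,S]\le C$ on $e^{i\nu\varphi}\xi$, with $\xi$ smooth. By \eqref{eq:conj},
$$-2\,{\rm Im}\langle H_0\xi,S\xi\rangle-2\nu\,{\rm Im}\langle P\xi,S\xi\rangle\le C\|\xi\|^2\qquad(\nu\in\Z).$$
So ${\rm Im}\langle P\xi,S\xi\rangle=0$. Since $e^{isP}$ preserves smoothness, $\langle e^{isP}\xi,Se^{isP}\xi\rangle$ is constant in $s$.
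\end{proof}

Suppose that $(W_j)$ is saturating on $M$ itself. By Lemma \ref{lem:commute}, each $S\in\mathcal Q$ is multiplication by a matrix function that is invariant under all gradient flows. It is therefore a constant matrix. For $k=1$, Corollary \ref{cor:reach}(c) recovers the small-time controllability results on closed manifolds of \cite{BP,Parada,BDP}.

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(a) By the preceding paragraph, a monotone observable has the form $S(t)=s_0(t)+s(t)\cdot\sigma$ with $s(t)\in\R^3$. At $q\in\Sp^2$ we have $i[V,S]=-2\kappa(q\times s)\cdot\sigma$. Monotonicity thus means
$$\dot s_0+\max_{q\in\Sp^2}|\dot s-2\kappa\,q\times s|\le0 .$$
Suppose that the distance is at most $2\kappa T$. Join $\hat b_{\psi_0}$ to $\hat b_{\psi_1}$ in time $T$ by a geodesic of $\Sp^3$ with speed at most $2\kappa$, and let $b(t)$ be its projection to $\R^3$. By Corollary \ref{cor:reach}(a), it suffices to show that $s_0+s\cdot b$ is nonincreasing.

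Where $s=0$, its derivative is at most $\dot s_0+|\dot s|\le0$. Where $s\ne0$, decompose vectors into components parallel and orthogonal to $s$. Write $b_\parallel=\cos\vartheta$ with $\vartheta\in[0,\pi]$. Then $|b_\perp|\le\sin\vartheta$. Also $s\cdot\dot b\le2\kappa|s|\sin\vartheta$, because the velocity is tangent to $\Sp^3$. Therefore
\begin{align*}
\dot s\cdot b+s\cdot\dot b&\le\dot s_\parallel\cos\vartheta+(|\dot s_\perp|+2\kappa|s|)\sin\vartheta\\
&\le\big(\dot s_\parallel^2+(|\dot s_\perp|+2\kappa|s|)^2\big)^{1/2}=\max_q|\dot s-2\kappa\,q\times s|\le-\dot s_0 .
\end{align*}

The converse is a classical speed limit. Let $\tilde\psi(t)$ be the solution with the same datum and control, but with $V=0$. Then $b_{\tilde\psi(t)}=b_{\psi_0}$. In the interaction picture $\psi(t)$ moves on the unit sphere of $\Hs$ at speed $\kappa$. So $|\langle\tilde\psi(t),\psi(t)\rangle|\ge\cos\kappa t$ for $\kappa t\le\pi/2$. Uhlmann's theorem and the formula for the fidelity of $2\times2$ density matrices \cite{Uhl,Jozsa} give
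$$|\langle\tilde\psi,\psi\rangle|^2\le\tfrac12(1+\hat b_{\tilde\psi}\cdot\hat b_\psi)=\cos^2\big(\tfrac12\dist_{\Sp^3}(\hat b_{\tilde\psi},\hat b_\psi)\big).$$
Hence $\dist_{\Sp^3}(\hat b_{\psi_0},\hat b_{\psi(t)})\le2\kappa t$, an inequality that is trivial for $\kappa t>\pi/2$. The largest possible distance is $\pi$, attained for opposite pure spins.

(b) Write $\Hs=L^2(\sin\beta\,d\beta)\otimes L^2(d\alpha)$ and let $S\in\mathcal Q$. By Lemma \ref{lem:commute}, $S$ commutes with all bounded functions of $\beta$ and with the transport along $\nabla z$. After a change of variable these are the multiplication operators and the translations of $L^2(\R)$, which act irreducibly. So $S=1\otimes s$.

Test $i[-\Delta_g,S]\le C$ on products whose first factor is smooth, compactly supported in $(0,\pi)$, and concentrates at a pole. The coefficient $\sin^{-2}\beta$ of $\partial_\alpha^2$ tends to infinity there, so $i[-\partial_\alpha^2,s]\le0$. This semidefinite form vanishes on each $e^{i\nu\alpha}$. By the Cauchy--Schwarz inequality all its matrix entries vanish, that is, $s_{\nu\nu'}=0$ unless $|\nu|=|\nu'|$. Conversely, $\pm1\otimes s\in\mathcal Q$ for every such bounded self-adjoint $s$. Now apply Corollary \ref{cor:reach}(b).

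(c) The fields $\partial_x$, $\partial_y+a\partial_z$, $\partial_z$ are orthonormal, and the volume is $dx\,dy\,dz$. The projection onto the flat torus with coordinates $(x,y)$ is a Riemannian submersion. The potentials are saturating on this base \cite{DN} (see the proof of \cite[Proposition 22]{BP}), so (H) holds. They are not saturating on $M$, because the squared gradient preserves the functions independent of $z$.

Let $S\in\mathcal Q$, and apply Lemma \ref{lem:commute} with $\varphi=x$ and $\varphi=y$. Then $S$ commutes with $e^{ix}$, $e^{iy}$ and the translations in $x$. In the sense of forms on smooth functions it commutes with $2\partial_y+2a\partial_z+\partial_za$, and hence with all translates of this operator in $x$. Taking Fourier coefficients in the translation parameter and cancelling powers of $e^{ix}$, we find that $S$ commutes with
$$\partial_x,\qquad\partial_y,\qquad\partial_z,\qquad e^{iz}(2\partial_z+i).$$
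So $S$ is diagonal in the Fourier basis. The last operator sends $e^{i\nu z}$ to $i(2\nu+1)e^{i(\nu+1)z}\ne0$. Together with $e^{ix}$ and $e^{iy}$ it connects all Fourier modes, so $S$ is scalar. Corollary \ref{cor:reach}(c) applies.
\end{proof}

\section{Conclusion}
Under hypothesis (H), optimal state transfer for \eqref{eq:schro} is a convex problem, and every impossible transfer is ruled out by a single monotone observable. The result concerns the $L^2$ topology and gives no bound on the size of the controls.

Systems that violate (H1), such as two molecules with independent fields, can have obstructions that are nonlinear in the density matrix. We have not described their reachable sets. We also do not know whether (H2) can be weakened to the requirement that the critical set have measure zero.

\appendix
\section{An interpretation in terms of quantized fields}
One may hope to speed up a transfer by replacing the classical fields $u_j$ with observables of a second quantum system. That system could become entangled with the molecule, record information and feed it back. Under (H) this brings no gain.

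\begin{corollary}
Assume {\rm(H)}. Let $\mathscr K$ be a Hilbert space and $\chi\in\mathscr K$ a unit vector. Let $A_0(t),\dots,A_m(t)$ be piecewise constant bounded self-adjoint operators on $\mathscr K$, and let
$$i\partial_t\Psi=\Big(H_0\otimes1+1\otimes A_0(t)+\sum_{j=1}^mW_j\otimes A_j(t)\Big)\Psi,\qquad\Psi(0)=\psi_0\otimes\chi .$$
Then $\langle\Psi(T),(\Pi_{\psi_1}\otimes1)\Psi(T)\rangle\le p_T(\psi_0,\psi_1)$.
\end{corollary}
\begin{proof}
Let $S$ be a monotone observable with $S(T)\ge\Pi_{\psi_1}$. The operator $S(t)\otimes1$ commutes with all the control terms. The proof of \eqref{eq:easy} therefore bounds the left side by $\langle\psi_0,S(0)\psi_0\rangle$. Take the infimum over $S$ and use Theorem \ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BSS} H. Barnum, M. Saks, M. Szegedy, Quantum query complexity and semi-definite programming, \emph{Proc. 18th IEEE Conference on Computational Complexity} (2003).
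\bibitem{BCT} K. Beauchard, J.-M. Coron, H. Teismann, Minimal time for the approximate bilinear control of Schr\"odinger equations, \emph{Math. Methods Appl. Sci.} 41 (2018).
\bibitem{BP} K. Beauchard, E. Pozzoli, Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms, arXiv:2410.02383.
\bibitem{BY} A. Belovs, D. Yolcu, One-way ticket to Las Vegas and the quantum adversary, \emph{Conference on Quantum Information Processing} (2023).
\bibitem{BBS} I. Beschastnyi, U. Boscain, M. Sigalotti, An obstruction to small-time controllability of the bilinear Schr\"odinger equation, \emph{J. Math. Phys.} 62 (2021).
\bibitem{BDP} R. Buffe, A. Duca, H. Parada, Saturating spaces for the squared-gradient nonlinearity on compact Riemannian manifolds via Nash embeddings, arXiv:2610.29952.
\bibitem{CP} T. Chambrion, E. Pozzoli, Small-time bilinear control of Schr\"odinger equations with application to rotating linear molecules, arXiv:2207.03818.
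\bibitem{DN} A. Duca, V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation, \emph{J. Eur. Math. Soc.} 27 (2025).
\bibitem{Jozsa} R. Jozsa, Fidelity for mixed quantum states, \emph{J. Mod. Opt.} 41 (1994).
\bibitem{KR} R. V. Kadison, J. R. Ringrose, \emph{Fundamentals of the Theory of Operator Algebras II}, Academic Press, 1986.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KMP} B. Kazandjian, O. Mohsen, E. Pozzoli, The Lie algebra generated by gradient vector fields, arXiv:2607.26890.
\bibitem{KBG} N. Khaneja, R. Brockett, S. J. Glaser, Time optimal control in spin systems, \emph{Phys. Rev. A} 63 (2001).
\bibitem{NB} Y. Naceur, L. Balada Gaggioli, Reachability and optimal-time certificates for quantum control, arXiv:2606.24645.
\bibitem{Parada} H. Parada, Small-time approximate controllability of bilinear Schr\"odinger equations on compact normal homogeneous spaces, arXiv:2610.29940.
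\bibitem{Tak} M. Takesaki, \emph{Theory of Operator Algebras I}, Springer, 1979.
\bibitem{Uhl} A. Uhlmann, The ``transition probability'' in the state space of a $*$-algebra, \emph{Rep. Math. Phys.} 9 (1976).
\bibitem{WB} M. Wiedmann, D. Burgarth, Quantum speed limits from symmetries in quantum control, arXiv:2506.10069.
\bibitem{Yolcu} D. Yolcu, The adversary bound revisited: from optimal query algorithms to optimal control, arXiv:2211.16293.
\bibitem{ZKPM} H. Zhang, Z. Kuang, S. Puri, O. D. Miller, Conservation-law-based global bounds to quantum optimal control, arXiv:2105.06054.
\end{thebibliography}

\end{document}
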